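# The Worst-Case Size of Alternating Real-Time Automata Learned by $\mathrm{AL}^*_{\mathrm{RTA}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many locations the $\mathrm{AL}^*_{\mathrm{RTA}}$ algorithm of Kinoshita and Waga, with exact basis minimization, can return when the target has a small residual automaton. Let $W_k=\binom{k}{\lfloor k/2\rfloor}$. We first construct a language whose canonical residual nondeterministic automaton, the learning target of $\mathrm{NL}^*_{\mathrm{RTA}}$, has $k$ locations, but for which $\mathrm{AL}^*_{\mathrm{RTA}}$ returns exactly $W_k$ locations. This is optimal up to a factor $1+o(1)$. The example uses exponentially many guards, but for each $\alpha>0$, guard constants depending only on $\alpha$ suffice to force $2^{(1-\alpha)k}$ locations for large $k$. We then show that the worst case over targets with a $k$-location residual alternating automaton is $\Theta(4^k/k)$. All lower bounds hold for every teacher and every way of breaking ties.

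## 1 Introduction

In *active automata learning*, a learner identifies an unknown language by asking a teacher membership and equivalence queries. Angluin's $\mathrm{L}^*$ [2] always finds the minimal deterministic automaton. $\mathrm{NL}^*$ [5] and its real-time counterpart $\mathrm{NL}^*_{\mathrm{RTA}}$ [1] also have a well-defined goal: the canonical residual nondeterministic automaton, which can be exponentially smaller.

Alternation promises a further reduction. $\mathrm{AL}^*$ [3] and $\mathrm{AL}^{**}$ [4] learn alternating finite automata, and Kinoshita and Waga [8] recently proposed $\mathrm{AL}^*_{\mathrm{RTA}}$ for *alternating real-time automata (ARTAs)*. Their algorithm solves an integer program to find a minimum-cardinality monotone basis of its observation table. On all 190 of their benchmarks, it returned fewer locations than $\mathrm{NL}^*_{\mathrm{RTA}}$.

Their analysis, however, bounds the result only by the size of the minimal deterministic automaton. One may hope for much more. A residual automaton with $k$ locations, whether nondeterministic or alternating, provides a basis of size at most $k$ as soon as the table contains the right rows.

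**Contributions.** We determine how far the size guarantee can be improved. Table 1 summarizes the results.

| The target has a $k$-location | Largest guard constant in the example | Size forced in every run | Upper bound |
|---|---|---|---|
| residual nondeterministic automaton | $W_k$ | $W_k$ | $(1+o(1))W_k$ |
| residual nondeterministic automaton | depends only on $\alpha$ | $2^{(1-\alpha)k}$ | $(1+o(1))W_k$ |
| residual alternating automaton | $O(k)$ | $(\frac1{64}-o(1))W_k^2$ | $(1+o(1))W_k^2$ |

*Table 1. Locations returned by $\mathrm{AL}^*_{\mathrm{RTA}}$ with exact basis minimization, for large $k$.*

For example, there is a target with a 20-location canonical residual automaton for which $\mathrm{AL}^*_{\mathrm{RTA}}$ always returns 184,756 locations.

The algorithm explores successors of basis rows only. Its counterexamples add columns, so a teacher cannot direct it to other rows. We place the useful rows behind a redundant row and ensure that this row is *already* redundant when it is first seen, whatever columns are present.

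Our contributions are as follows.

- We show that $\mathrm{AL}^*_{\mathrm{RTA}}$ can return exponentially more locations than the automaton sought by $\mathrm{NL}^*_{\mathrm{RTA}}$, and we find the worst case including its leading constant.
- We show that almost the same exponent is attained with one action and bounded guard constants.
- We find, up to a constant factor, the worst case relative to the smallest residual ARTA.

**Organization.** Section 2 recalls the algorithm. Section 3 introduces languages for which the size of its result can be computed exactly. Sections 4 and 5 treat nondeterministic and alternating targets. Section 6 discusses related work, and Section 7 concludes. Full proofs are in Appendix A.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $W_k=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$. We use two standard facts about subsets of $[k]$. An antichain has at most $W_k$ members (Sperner's theorem). At most $2^k/k^2$ subsets have size below $k/2-\sqrt{k\ln k}$ (Hoeffding's inequality).

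### 2.1 Real-time automata and residuals

A *timed letter* is a pair of an action from a finite alphabet $\Sigma$ and a delay in $\mathbb R_{\ge0}$. Words are finite sequences of timed letters, and $\epsilon$ is the empty word.

An ARTA $\mathcal A$ has finitely many locations, some of them accepting, an initial formula, and a formula $\delta(\ell,\sigma)$ for each location $\ell$ and timed letter $\sigma$. All formulas are positive Boolean formulas over the locations. The dependence on the delay is given by finitely many interval guards with endpoints in $\mathbb N\cup\{\infty\}$.

The set $c_{\mathcal A}(w)$ of locations that *accept* $w$ is defined inductively. The set $c_{\mathcal A}(\epsilon)$ consists of the accepting locations, and $\ell\in c_{\mathcal A}(\sigma w)$ if and only if $c_{\mathcal A}(w)$ satisfies $\delta(\ell,\sigma)$. The automaton accepts $w$ if $c_{\mathcal A}(w)$ satisfies the initial formula. It is *nondeterministic* (an NRTA) if all its formulas are disjunctions of locations.

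The *residuals* of a language $L$ are the sets $u^{-1}L=\{w\mid uw\in L\}$. The minimal deterministic real-time automaton (DRTA) has one location per residual. An automaton is *residual* if each location accepts a residual of its language. A residual is *prime* if it is not the union of the residuals strictly contained in it. The *canonical residual NRTA* has one location per prime residual [1, 6].

We write $v\preceq w$ if every residual of $L$ containing $v$ contains $w$. If $\mathcal A$ recognizes $L$, positivity of its formulas gives
$$c_{\mathcal A}(v)\subseteq c_{\mathcal A}(w)\ \Longrightarrow\ v\preceq w. \tag{1}$$
The converse holds when $\mathcal A$ is residual.

All our examples have $\Sigma=\{a\}$. We list finitely many *symbols* and identify them with $(a,0),\dots,(a,K)$. All other timed letters are *void* and behave alike. Thus, no guard constant exceeds $K$.

### 2.2 The $\mathrm{AL}^*_{\mathrm{RTA}}$ algorithm

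For a target $L$, the algorithm [8, Section 4] maintains prefixes $S$, suffixes $E$, and a set $P\subseteq S$. Initially, $S=E=\{\epsilon\}$ and $P=\emptyset$. The *row* of $s\in S$ records, for each $e\in E$, whether $se\in L$. A subset of $S$ is a *basis* if its rows are distinct and generate all rows using pointwise $\land$, $\lor$, and the constants $\top,\bot$. Let $\Phi$ be the set of timed letters occurring in $S\cup E$.

The algorithm repeatedly makes the first applicable move below.

1. **Close.** If some $s\in S$ has a row not generated by the rows of $P$, add such an $s$ to $P$.
2. **Extend.** If $p\sigma\notin S$ for some $p\in P$ and $\sigma\in\Phi$, add such a word to $S$.
3. **Minimize.** If there is a basis smaller than $P$, replace $P$ by one of minimum cardinality.
4. **Query.** Submit the hypothesis $\mathcal H$, and return it if it is correct. Otherwise, normalize the fractional parts of the counterexample's delays, which keeps it a counterexample, and add all its suffixes to $E$.

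We assume exact minimization, as does the termination analysis in [8]. A *run* is a complete execution with any teacher and any choices in these moves.

Let $\mathrm{col}(w)=\{p\in P\mid pw\in L\}$, and for $s\in S$ let
$$b(s)=\bigvee_{e\in E,\ se\in L}\ \ \bigwedge_{p\in\mathrm{col}(e)}p .$$
The hypothesis has locations $P$, accepting locations $\mathrm{col}(\epsilon)$, and initial formula $b(\epsilon)$. Its guards are obtained by partitioning $\mathbb R_{\ge0}$ into one interval per delay observed with the given action, and then merging neighbors with equal targets. Hence every timed letter $\sigma$ whose action occurs in $\Phi$ has a *proxy* $\hat\sigma\in\Phi$ such that $\delta(p,\sigma)=b(p\hat\sigma)$ for all $p\in P$. For $\sigma\in\Phi$, we have $\hat\sigma=\sigma$.

The first hypothesis is empty or universal, and our example languages are neither. In these examples, every timed letter therefore has a proxy at the end of a run.

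A prefix $s$ *separates* $(e^+,e^-)\in E^2$ if $se^+\in L$ and $se^-\notin L$.

**Lemma 1 (separation [8, Section 4.5]).** *A subset of $S$ with distinct rows is a basis if and only if its members separate every pair that is separated by a member of $S$.*

**Lemma 2 (hypotheses).** *Let $\mathcal H$ be a hypothesis, and let $\sigma$ have a proxy.*

1. *$c_{\mathcal H}(\sigma w)=\bigcup\{\mathrm{col}(\hat\sigma e)\mid e\in E,\ \mathrm{col}(e)\subseteq c_{\mathcal H}(w)\}$ for all $w$.*
2. *$c_{\mathcal H}(e)=\mathrm{col}(e)$ for all $e\in E$.*
3. *If $\mathcal H$ recognizes $L$, then $u\sigma w\in L\iff u\hat\sigma w\in L$ for all $u,w$.*

The second item also appears in the appendix of [8]. We include its short proof.

## 3 Mazes

Consider a finite set $X$ of *points*, a start point $x_0$, and a set $x\sigma\subseteq X$ for each point $x$ and timed letter $\sigma$. We require $x\sigma=\emptyset$ for void $\sigma$. We extend the notation to sets by $H\sigma=\bigcup_{x\in H}x\sigma$, and then to words. There is a *step* from $x$ to $y$ if $x\sigma=\{y\}$ for some $\sigma$. A *gate* is a set $x\sigma$ with at least two elements.

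**Definition 3 (maze).** Such a structure is a *maze* if the following conditions hold.

- **(M1)** $x\sigma\cap y\sigma=\emptyset$ for all $\sigma$ and $x\ne y$.
- **(M2)** Every point $x$ is reachable from $x_0$ by steps and satisfies $x_0\in xw$ for some word $w$.
- **(M3)** Distinct gates are disjoint. If $x\sigma$ is a gate, every path of steps from $x_0$ to $x$ visits all points of $x\sigma$.

The language of the maze is $L=\{w\mid x_0\notin x_0w\}$.

By (M1), for each word $w$ at most one point $x$ satisfies $x_0\in xw$. We call it $z(w)$ and put $z(w)=\ast$ if there is none. Then
$$uw\notin L\iff z(w)\in x_0u. \tag{2}$$
By (M2) and the existence of void letters, $z$ takes every value in $X\cup\{\ast\}$.

The residuals of $L$ are therefore nonempty and correspond bijectively to the *reachable sets* $x_0u$, with inclusion reversed. These sets form the minimal DRTA. A residual is prime exactly when its set is not the intersection of a nonempty family of strictly larger reachable sets.

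**Theorem 4 (size for mazes).** *For the language of a maze with point set $X$, every run returns an ARTA with exactly $|X|$ locations.*

*Proof (sketch).* Every prefix in $P$ reaches a single point. By (M3), a gate enters $S$ only after all its points are represented in $P$, so its row is redundant. Since gates are disjoint, they cannot make a basis smaller. Finally, $c_{\mathcal H}$ takes at most $|P|+1$ values, whereas correctness requires $|X|+1$. ∎

**Remark 5.** The full proof does not depend on which words are added to $E$. It thus applies to any counterexample handling that adds only suffixes, including handling in the style of Rivest and Schapire [11]. It also shows that no basis smaller than $P$ ever exists, so approximate minimization gives the same result.

## 4 Targets with small nondeterministic automata

### 4.1 The worst case

Fix $k\ge4$ and let $N=W_k$. The points are the $\lfloor k/2\rfloor$-element subsets of $\mathbb Z_k$. We enumerate them as $A_1,\dots,A_N$, one rotation orbit after another, listing each orbit in the order $A,A+1,A+2,\dots$. The start point is $A_1$. Let $D_i$ be the set of points containing $i$. The symbols are $\rho,\lambda_1,\dots,\lambda_N$, with
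$$A\rho=\{A+1\},\qquad A_j\lambda_j=\{A_{j+1}\}\quad(j<N),\qquad A_N\lambda_N=D_0 .$$
All other sets $A\sigma$ are empty.

**Theorem 6 (lower bound).** *For every $k\ge4$, there is a language over one action whose canonical residual NRTA has $k$ locations, whose minimal DRTA has $W_k+k+1$ locations, and for which every run returns exactly $W_k$ locations.*

For this language, nondeterminism gives an exponential saving over the DRTA, while $\mathrm{AL}^*_{\mathrm{RTA}}$ saves only $k+1$ locations. The example is asymptotically the worst possible, even among NRTAs that are not residual.

**Theorem 7 (upper bound).** *If the target has an NRTA with $k$ locations, every hypothesis has at most $\bigl(1+O(\sqrt{(\log k)/k})\bigr)W_k$ locations.*

### 4.2 Worked example

For $k=4$, the points are $01,12,23,03,02,13$, in this order. Table 2 shows all nonconstant rows, with columns labeled by $z(e)$.

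| Prefix | Set | $01$ | $12$ | $23$ | $03$ | $02$ | $13$ | $\ast$ |
|---|---|---|---|---|---|---|---|---|
| $\epsilon$ | $\{01\}$ | ⊥ | ⊤ | ⊤ | ⊤ | ⊤ | ⊤ | ⊤ |
| $\lambda_1$ | $\{12\}$ | ⊤ | ⊥ | ⊤ | ⊤ | ⊤ | ⊤ | ⊤ |
| $\lambda_1\lambda_2$ | $\{23\}$ | ⊤ | ⊤ | ⊥ | ⊤ | ⊤ | ⊤ | ⊤ |
| $\lambda_1\lambda_2\lambda_3$ | $\{03\}$ | ⊤ | ⊤ | ⊤ | ⊥ | ⊤ | ⊤ | ⊤ |
| $\lambda_1\cdots\lambda_4$ | $\{02\}$ | ⊤ | ⊤ | ⊤ | ⊤ | ⊥ | ⊤ | ⊤ |
| $\lambda_1\cdots\lambda_5$ | $\{13\}$ | ⊤ | ⊤ | ⊤ | ⊤ | ⊤ | ⊥ | ⊤ |
| $u=\lambda_1\cdots\lambda_6$ | $D_0$ | ⊥ | ⊤ | ⊤ | ⊥ | ⊥ | ⊤ | ⊤ |
| $u\rho$ | $D_1$ | ⊥ | ⊥ | ⊤ | ⊤ | ⊤ | ⊥ | ⊤ |
| $u\rho^2$ | $D_2$ | ⊤ | ⊥ | ⊥ | ⊤ | ⊥ | ⊤ | ⊤ |
| $u\rho^3$ | $D_3$ | ⊤ | ⊤ | ⊥ | ⊥ | ⊤ | ⊥ | ⊤ |

*Table 2. The example for $k=4$.*

The last four rows generate the others by disjunction. The learner, however, sees the row of $D_0$ only after the first six rows are in its basis. That row is then a conjunction of three basis rows, and it cannot replace any of them. It is never extended, so the last three rows are never seen.

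### 4.3 Bounded guard constants

The preceding example has exponentially many guards. The gap persists when the small automaton also has a description of polynomial size.

**Theorem 8 (bounded constants).** *For every $\alpha>0$, there is a $K$ with the following property. For all sufficiently large $k$, some language has a canonical residual NRTA with one action, at most $k$ locations, and guard constants at most $K$, while every run returns at least $2^{(1-\alpha)k}$ locations.*

The maze for this theorem consists of many registers of constant size. Each gate combines several values of one register, and a rotation makes each register accessible in turn.

## 5 Targets with small residual alternating automata

We now compare the result with the smallest residual ARTA. Its size is the optimum that Minimize would find if the table contained all distinct rows and columns.

Let $m\ge3$ and $h=\lfloor m/2\rfloor$. Let $\mathcal U$ and $\mathcal V$ be the families of subsets of $[m]$ of sizes $h$ and $h+1$. We evaluate formulas over $y_1,\dots,y_m$ at subsets of $[m]$. Let $t_j$ express that at least $j$ variables are true. For $U\in\mathcal U$ and $V\in\mathcal V$ with $U\not\subseteq V$, let
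$$f_{U,V}=\Bigl(\bigwedge_{i\in U}y_i\Bigr)\lor\Bigl(t_{h+1}\land\bigvee_{i\notin V}y_i\Bigr).$$
Within $\mathcal U$, this formula is true only at $U$. Within $\mathcal V$, it is false only at $V$. Let $\mathcal F$ be the set of these formulas, and let $\mathcal G=\mathcal F\cup\{t_h,t_{h+1}\}$. Under permutations of $[m]$, the orbit of $f_{U,V}$ is determined by $|U\cap V|$, so $\mathcal G$ has at most $h+2$ orbits.

The ARTA $\mathcal A_m$ has locations $y_1,\dots,y_m$ and three *markers* $\ell_1,\ell_2,\ell_3$. Its initial formula is $\ell_3$, and only $\ell_1$ is accepting. Void letters send every location to $\bot$. Table 3 gives the other transitions.

| Symbol | Transitions | Other locations |
|---|---|---|
| $\mu_3$ | $\ell_3\mapsto\ell_2$ | go to $\bot$ |
| $\mu_2$ | $\ell_2\mapsto\ell_1$ | go to $\bot$ |
| $\kappa_j$, for $j\in\{h,h+1\}$ | $y_1,\dots,y_j\mapsto\ell_3$ | go to $\bot$ |
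| $\pi$, for two generators of the symmetric group | $y_i\mapsto y_{\pi(i)}$ | stay |
| $\mathsf{or}$ | $\ell_1\mapsto\ell_1\lor\ell_2$ | stay |
| $\mathsf{and}$ | $\ell_2\mapsto\ell_2\land\ell_3$ | stay |
| $\mathsf{last}$ | $\ell_2\mapsto\ell_3$ | stay |
| $\mathsf{stop}$ | $\ell_1\mapsto\bot$ | stay |
| $\eta_g$, for one $g$ in each orbit of $\mathcal G$ | $\ell_3\mapsto g$ | stay |

*Table 3. Transitions of $\mathcal A_m$.*

There are $O(m)$ symbols. Threshold functions have monotone formulas of polynomial size [14], so $\mathcal A_m$ has polynomial size.

The markers allow a long prefix to assemble each $y_i$ from members of $\mathcal G$, which makes $\mathcal A_m$ residual. The assembly passes through $\ell_1\lor\ell_2$ or $\ell_2\land\ell_3$, and the learner never extends these rows.

**Theorem 9 (lower bound).** *For every $k\ge6$, there is a residual ARTA of polynomial size with one action, $k$ locations, and guard constants $O(k)$, for whose language every run returns at least $(\frac1{64}-o(1))W_k^2$ locations.*

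**Theorem 10 (upper bound).** *If the target has a residual ARTA with $k$ locations, every run returns at most $(1+O(1/k))W_k^2$ locations.*

## 6 Related work

**Learning nondeterministic or alternating automata.** Canonical residual automata are due to Denis, Lemay, and Terlutte [6], and their real-time version is due to An et al. [1]. Angluin, Eisenstat, and Fisman [3] introduced learning by monotone bases. The closest earlier size result is that of Berndt et al. [4], who showed that residual alternating automata can be exponentially larger than unrestricted ones. That result compares two classes of automata. In our examples, the small automaton is itself residual, and the loss arises from the search. Berndt et al. also showed that $\mathrm{AL}^*$ can return automata that are not residual, so our proofs do not assume that hypotheses are residual.

Van Heerdt et al. [7] observed that an irredundant set of generators need not have minimum size, and they bounded their succinct automata by the minimal deterministic one. We know of no earlier example that forces an $\mathrm{AL}^*$-style learner to exceed the canonical residual nondeterministic automaton exponentially.

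**Extremal set theory.** The fact that $k$ sets can separate all ordered pairs of $W_k$ points is due to Spencer [12]. Irredundant separating systems of quadratic size were studied by Patkós, Tichler, and Wiener [10], and the family $\mathcal F$ is a monotone version of that idea. The counting step in Theorem 7 is a weak form of Kleitman's theorem on union-free families [9], which we prove by a Lubell-type argument. Theorem 10 uses the critical pairs of dimension theory [13].

## 7 Conclusions and future directions

The worst-case size of the result of $\mathrm{AL}^*_{\mathrm{RTA}}$ is $(1+o(1))W_k$ for targets with a $k$-location residual NRTA, and $\Theta(W_k^2)$ for targets with a $k$-location residual ARTA. Neither a helpful teacher nor favorable tie-breaking avoids these sizes.

These bounds concern the algorithm and do not apply to all learners. Given enough computation, one can minimize a correct hypothesis without further queries. One future direction is to find an inexpensive rule for extending redundant rows that gives a useful size guarantee. Another is to close the factor of 64 between Theorems 9 and 10.

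## A Omitted proofs

### A.1 Proof of Lemma 2

We have $p\in c_{\mathcal H}(\sigma w)$ if and only if $c_{\mathcal H}(w)$ satisfies $b(p\hat\sigma)$. This means that some $e\in E$ has $p\hat\sigma e\in L$ and $\mathrm{col}(e)\subseteq c_{\mathcal H}(w)$, which is item 1.

We prove item 2 by induction on length. It holds for $\epsilon$ by definition. Let $\sigma e\in E$. Then $e\in E$ and $\hat\sigma=\sigma$. By item 1 and induction, $c_{\mathcal H}(\sigma e)$ is the union of $\mathrm{col}(\sigma e')$ over all $e'\in E$ with $\mathrm{col}(e')\subseteq\mathrm{col}(e)$. The choice $e'=e$ contributes $\mathrm{col}(\sigma e)$. For any such $e'$, no member of $P$ separates $(e',e)$. By Lemma 1, neither does any $p\sigma\in S$ with $p\in P$. Hence $\mathrm{col}(\sigma e')\subseteq\mathrm{col}(\sigma e)$.

Item 3 holds because $\mathcal H$ has the same transitions on $\sigma$ and $\hat\sigma$. ∎

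### A.2 Proof of Theorem 4

We show that throughout a run there is a set $Y\subseteq X$ with the following properties.

- **(I1)** The map $p\mapsto x_0p$ is a bijection from $P$ to the singletons of $Y$.
- **(I2)** Every $x\in Y$ is reachable from $x_0$ by a path of steps inside $Y$.
- **(I3)** For every $x\in Y$, there are $e,e'\in E$ with $z(e)=x\ne z(e')$.
- **(I4)** For every $s\in S$, the set $x_0s$ is $\{x_0\}$ or has the form $x\sigma$ with $x\in Y$.

Initially, these hold with $Y=\emptyset$. Extend and Query preserve them. By (I2), (I4), and (M3),
$$\text{for each } s\in S,\text{ the set } x_0s \text{ is empty, a singleton, or a gate contained in } Y. \tag{3}$$

**Close.** By (2), a prefix reaching $\emptyset$ has the constant row $\top$. A prefix reaching a gate contained in $Y$ has the conjunction of the rows of the corresponding members of $P$. Thus, Close can only add a prefix $s$ with a nonconstant row and $x_0s=\{y\}$ for some $y\notin Y$. Add $y$ to $Y$. Property (I2) follows from (I4), and (I3) holds because the row is nonconstant.

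**Minimize.** Fix $x\in Y$ and choose $e^-\in E$ with $z(e^-)=x$. If $x$ lies in a gate $G\subseteq Y$, this gate is unique by (M3), and we choose $e^+\in E$ with $z(e^+)\in G\setminus\{x\}$. Otherwise, we choose any $e^+\in E$ with $z(e^+)\ne x$. All these choices are possible by (I3).

A prefix $s\in S$ separates $(e^+,e^-)$ exactly when $x\in x_0s$ and $z(e^+)\notin x_0s$. By (3), this happens exactly when $x_0s=\{x\}$. By Lemma 1, every basis contains such a prefix for each $x\in Y$. No basis is smaller than $P$, so Minimize never applies.

**The returned automaton.** The invariants give $|P|\le|X|$. By (2) and (I1), each set $\mathrm{col}(w)$ omits at most one member of $P$. We claim that the same holds for $c_{\mathcal H}(w)$.

This is clear for $w=\epsilon$. Assume it for $w$. Then some $e\in E$ has $\mathrm{col}(e)\subseteq c_{\mathcal H}(w)$: if $c_{\mathcal H}(w)$ omits the prefix reaching $\{x\}$, take $e$ with $z(e)=x$, and otherwise take any $e$. Lemma 2 gives $c_{\mathcal H}(\sigma w)\supseteq\mathrm{col}(\hat\sigma e)$, which proves the claim.

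Hence $c_{\mathcal H}$ takes at most $|P|+1$ values. On the other hand, every singleton is reachable. By (2), words with different values of $z$ are therefore distinguished by a residual. If $\mathcal H$ is correct, (1) shows that $c_{\mathcal H}$ takes at least $|X|+1$ values. Thus $|P|=|X|$. ∎

### A.3 Proof of Theorem 6

We check that the structure in Section 4.1 is a maze. Condition (M1) holds because $\rho$ permutes the points and each $\lambda_j$ has a nonempty image at only one point.

The symbols $\lambda_j$ lead from $A_1$ to every point, and from every point to $D_0$. Moreover, $D_0\rho^i=D_i$, and this set contains $A_1$ when $i\in A_1$. This proves (M2).

Since $k\ge4$, the set $D_0$ is a gate, and it is the only one. By the choice of enumeration, each step increases the index of a point by at most one. Every path of steps from $A_1$ to $A_N$ thus visits all points, which proves (M3). By Theorem 4, every run returns $W_k$ locations.

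The empty set, the singletons, and $D_0,\dots,D_{k-1}$ are reachable, and this family is closed under all letters. So there are $W_k+k+1$ residuals. The sets $D_i$ are distinct and maximal in the family, so their residuals are prime. No other residual is prime, because $\{A\}=\bigcap_{i\in A}D_i$ and $\emptyset=\bigcap_iD_i$. ∎

### A.4 Proof of Theorem 7

For $p\in P$, let $R_p$ be the set of locations that the NRTA reaches by reading $p$. The sets $R_p$ are distinct because the rows are. If $R_p$ were a possibly empty union of other sets $R_q$, the row of $p$ would be the disjunction of their rows. This is impossible because $P$ is a minimum basis when a hypothesis is submitted. Hence each $R_p$ contains a location $\ell_p$ that lies in no $R_q\subsetneq R_p$.

Let $k$ be large and put $t=\lfloor k/2-\sqrt{k\ln k}\rfloor$. Order the locations uniformly at random. For each $p$ with $j=|R_p|\ge t$, consider the event that the first $j$ locations form $R_p$ and that $\ell_p$ is among the first $t$. Its probability is
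$$\frac{t}{j\binom kj}=\frac{t}{k\binom{k-1}{j-1}}\ \ge\ \frac{t}{kW_{k-1}}=\frac{t}{\lceil k/2\rceil W_k}.$$

These events are disjoint. Indeed, if those of $p\ne q$ both occurred, then, after possibly exchanging $p$ and $q$, we would have $R_q\subsetneq R_p$ and $\ell_p\in R_q$. Adding the sets of size below $t$, we obtain
$$|P|\le\frac{\lceil k/2\rceil}{t}W_k+\frac{2^k}{k^2}=\Bigl(1+O\bigl(\sqrt{(\log k)/k}\bigr)\Bigr)W_k .\qquad∎$$

### A.5 Proof of Theorem 8

Fix $r\ge2$ and $t\ge1$, and let $q=W_r$. Identify $[q]$ with the $\lfloor r/2\rfloor$-element subsets of $[r]$, and let $D_i\subseteq[q]$ consist of those containing $i$. Let $G=\{q+1,\dots,2q+1\}$.

The points are the pairs $(c,y)\in X=[2q+1]\times[q]^t$. The start point has all coordinates equal to 1. The nonempty images are as follows.
$$\begin{aligned}
(j,y)\lambda_j&=\{(j+1,y)\}&&(j\in[2q]),\\
(q+j,y)\mu&=\{(j,y)\}&&(j\in[q]),\\
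(2q+1,y)\mu&=G\times\{y\},\\
(c,y_1,\dots,y_t)\rho&=\{(y_t,c,y_1,\dots,y_{t-1})\}&&(c\in[q]),\\
(c,y)\theta_i&=\{(c,y)\}&&(i\in[r],\ c\in D_i).
\end{aligned}$$
There are $2q+r+2$ symbols, independently of $t$.

**The structure is a maze.** Condition (M1) is immediate. A first coordinate $c\le q$ can be changed to any value by steps: raise it to $q+1$, apply $\mu$, and raise it again. Using $\rho$ as well, every point with $c\le q$ reaches all points by steps. From any other point, one or two applications of $\mu$ give a set containing a point with $c\le q$. This proves (M2).

The gates $G\times\{y\}$ are disjoint. For $j>q$, the only step into $(j,y)$ comes from $(j-1,y)$. Hence every path of steps from the start to $(2q+1,y)$ traverses $G\times\{y\}$. This proves (M3).

**The prime residuals.** Let $\mathcal I$ consist of $[q]$ and all intersections of sets $D_i$. It contains $\emptyset$ and all singletons of $[q]$. Let
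$$\mathcal J=\bigl\{\{q+1\},\dots,\{2q+1\},\ G,\ [2q+1]\bigr\}.$$
A *box* is a set $C\times H_1\times\dots\times H_t$ with $C\in\mathcal I\cup\mathcal J$ and all $H_j\in\mathcal I$. Each symbol maps boxes to boxes:

- $\lambda_j$ replaces $C$ by $\{j+1\}$ or $\emptyset$.
- $\theta_i$ replaces $C$ by $C\cap D_i\in\mathcal I$.
- $\mu$ replaces $C$ by $\emptyset$, a singleton, $G$, or $[2q+1]$.
- $\rho$ replaces $C$ by $C\cap[q]\in\mathcal I$ and rotates the factors.

So every reachable set is a box. Every box is an intersection of a nonempty family of the following *generators*:
$$C\times[q]^t\quad\bigl(C\in\mathcal J\cup\{[q],D_1,\dots,D_r\}\bigr),\qquad \{(c,y)\mid y_j\in D_i\}\quad(j\in[t],\ i\in[r]).$$
There are at most $rt+r+q+4$ generators.

We check that they are all reachable. For a nonempty box with $c=\min C$, the word $\lambda_c\cdots\lambda_{2q}\mu\mu$ replaces $C$ by $[2q+1]$ and keeps the other factors. (For $c=2q+1$, this word is $\mu\mu$.) Call this operation *filling*. Starting from $\{x_0\}$, we reach $X$ by $t$ rounds of filling followed by $\rho$, and one more filling.

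From $X$, the words $\lambda_j$ with $j\ge q$, $\lambda_{2q}\mu$, $\rho$, and $\theta_i$ give the remaining generators of the first kind. The word $\theta_i\rho^j$ followed by filling gives those of the second kind. Thus, only generators can correspond to prime residuals.

**Parameters.** Fix $r$ with $\log_2W_r>(1-\alpha)r$. Put $K=2q+r+1$ and $t=\lfloor(k-r-q-4)/r\rfloor$. There are at most $k$ prime residuals. By Theorem 4, every run returns $(2q+1)q^t$ locations, which is at least $2^{(1-\alpha)k}$ for large $k$. ∎

### A.6 Proof of Theorem 9

Let $L$ be the language of $\mathcal A_m$, and write $c=c_{\mathcal A_m}$ and $y(w)=\{i\mid y_i\in c(w)\}$. By induction on $w$, we have $y(w)\in\{\emptyset\}\cup\mathcal U\cup\mathcal V$. Moreover, $c(\kappa_j\mu_3\mu_2)=\{y_1,\dots,y_j\}$. Prepending permutation symbols gives, for each $x\in\mathcal U\cup\mathcal V$, a word $w_x$ with $c(w_x)=\{y_i\mid i\in x\}$.

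The *type* of a prefix $s$ is the Boolean function obtained from $\ell_3$ by applying the transitions along $s$ as substitutions. Thus, $sw\in L$ exactly when $c(w)$ satisfies the type of $s$. We first prove three lemmas.

**Lemma 11.** *$\mathcal A_m$ is residual.*

*Proof.* The prefixes $\epsilon$, $\mu_3$, and $\mu_3\mu_2$ have types $\ell_3$, $\ell_2$, and $\ell_1$.

For any $g\in\mathcal G$, some word substitutes $g$ for $\ell_3$ and fixes the other locations. To obtain it, surround the symbol for the orbit of $g$ by words for two mutually inverse permutations. Call this *loading* $g$.

Suppose the current type is $\varphi\lor\ell_1$, where $\varphi$ contains no marker. Read $\mathsf{or}$. For $i=1,\dots,n-1$, read $\mathsf{and}$ and load $g_i$. Then read $\mathsf{last}$ and load $g_n$. The type is now $\varphi\lor(g_1\land\dots\land g_n)\lor\ell_1$. Repeating this and finally reading $\mathsf{stop}$, we reach the type
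$$\psi_i=\bigvee_{x\in\mathcal U\cup\mathcal V,\ i\in x}\ \ \bigwedge_{g\in\mathcal G,\ g(x)=\top}g .$$

Let $x\in\mathcal U\cup\mathcal V$ and $x'\in\{\emptyset\}\cup\mathcal U\cup\mathcal V$ with $x\not\subseteq x'$. Some member of $\mathcal G$ is true at $x$ and false at $x'$:

- If $|x'|<|x|$, take $t_{|x|}$.
- If $x\in\mathcal U$ and $x'\in\mathcal V$, take $f_{x,x'}$.
- If both lie in $\mathcal U$, take $f_{x,V}$ for any $V\in\mathcal V$ with $x\not\subseteq V$.
- If both lie in $\mathcal V$, take $f_{U,x'}$ for any $U\in\mathcal U$ with $U\not\subseteq x'$.

The last two choices exist because $1\le h\le m-2$. Hence the conjunction for $x$ is true at $x'$ exactly when $x\subseteq x'$. It follows that $\psi_i$ and $y_i$ agree at every $y(w)$, so $y_i$ accepts a residual. ∎

**Lemma 12.** *Throughout every run, the type of each member of $P$ is a marker or belongs to $\mathcal G$. At the end, $P$ contains a prefix of type $\ell_3$.*

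*Proof.* The first move submits the empty language. After it, $E$ contains all suffixes of a word $w$ with $\ell_3\in c(w)$. Every member of $\mathcal G$ is false at $\emptyset$, so Table 3 gives the following.

- If $c(v)\subseteq\{\ell_1\}$, then $c(\sigma v)\subseteq\{\ell_1\}$ or $c(\sigma v)=\{\ell_2\}$.
- If $c(v)\subseteq\{\ell_1,\ell_2\}$, then $c(\sigma v)\subseteq\{\ell_1,\ell_2\}$ or $c(\sigma v)=\{\ell_3\}$.

Since $c(\epsilon)=\{\ell_1\}$, the set $E$ contains words $e_1,e_2,e_3$ with $c(e_i)=\{\ell_i\}$ from then on.

We proceed by induction on the moves. Apart from $\bot$, the possible successor types are:

- from $\ell_3$: the types $\ell_3$ and $\ell_2$, and members of $\mathcal G$;
- from $\ell_2$: the markers and $\ell_2\land\ell_3$;
- from $\ell_1$: the types $\ell_1$ and $\ell_1\lor\ell_2$;
- from a member of $\mathcal G$: the type $\ell_3$ and members of $\mathcal G$.

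As long as the claim holds, every type in $S$ is thus $\bot$, a marker, a member of $\mathcal G$, or one of the two *compound* types $\ell_1\lor\ell_2$ and $\ell_2\land\ell_3$. Among these types, only $\ell_1$ separates $(e_1,e_2)$, only $\ell_2$ separates $(e_2,e_1)$, and only $\ell_3$ separates $(e_3,e_1)$. By Lemma 1, a marker type that occurs in $S$ occurs in every basis. In particular, a marker type never disappears from $P$, and the final basis contains the type $\ell_3$ of $\epsilon$.

The type $\ell_2$ first enters $S$ after $\ell_3$ has entered $P$. The types $\ell_1$ and $\ell_2\land\ell_3$ first enter $S$ after $\ell_2$ has entered $P$. The type $\ell_1\lor\ell_2$ first enters $S$ after $\ell_1$ has entered $P$. So whenever a compound type occurs in $S$, both its markers occur in $P$ and in every basis. Close therefore never adds a prefix of that type, and no minimum basis contains one. The same holds for the type $\bot$. This completes the induction. ∎

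**Lemma 13.** *At the end of every run, for each $x\in\mathcal U\cup\mathcal V$ there is $e_x\in E$ with $c(e_x)=c(w_x)$.*

*Proof.* Let $\mathcal H$ be the returned ARTA, let $p\in P$ have type $\ell_3$, and let $\sigma=\eta_{t_{|x|}}$. Then $\sigma w_x\in L$. Since $p$ has the same residual as $\epsilon$, it occurs in every conjunction of the initial formula $b(\epsilon)$. Hence $p\in c_{\mathcal H}(\sigma w_x)$.

By Lemma 2, there is $e\in E$ with $p\sigma e\in L$ and $c_{\mathcal H}(e)=\mathrm{col}(e)\subseteq c_{\mathcal H}(w_x)$. The first property gives $|y(e)|\ge|x|$. The second gives $e\preceq w_x$ by (1), and so $c(e)\subseteq c(w_x)$ by Lemma 11. Thus $c(e)=c(w_x)$. ∎

*Proof of Theorem 9.* Put $m=k-3$ and consider the end of a run. Among the markers and the members of $\mathcal G$, only $f_{U,V}$ separates $(e_U,e_V)$.

Suppose that $p\sigma$ has type $f_{U,V}$ for some $p\in P$ and some symbol $\sigma$. By Lemma 2, the prefix $p\hat\sigma\in S$ separates $(e_U,e_V)$. By Lemmas 1 and 12, $P$ then contains a prefix of type $f_{U,V}$.

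Apply this observation first to a prefix of type $\ell_3$ and the symbols $\eta_g$, and then repeatedly to the permutation symbols. It follows that every member of $\mathcal F$ occurs as a type in $P$. Therefore
$$|P|\ge|\mathcal F|=\binom mh\left(\binom m{h+1}-(m-h)\right)=(1-o(1))W_m^2=\Bigl(\frac1{64}-o(1)\Bigr)W_k^2 .$$
Lemma 11 and the size estimates in Section 5 give the remaining claims. ∎

### A.7 Proof of Theorem 10

Let $\mathcal A$ be a residual ARTA for the target with $k$ locations, and consider the end of a run. For $e,e'\in E$,
$$c_{\mathcal A}(e)\subseteq c_{\mathcal A}(e')\iff e\preceq e'\iff\mathrm{col}(e)\subseteq\mathrm{col}(e').$$
The first equivalence holds because $\mathcal A$ is residual. In the second, the forward direction is immediate. The backward direction follows from item 2 of Lemma 2 and from (1) applied to the correct hypothesis.

Let $\mathcal C=\{c_{\mathcal A}(e)\mid e\in E\}$. We may thus regard each $p\in P$ as a monotone Boolean function on $\mathcal C$, and every pair $(u,v)\in\mathcal C^2$ with $u\not\subseteq v$ is separated by some member of $P$.

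Since $P$ is a minimum basis, Lemma 1 gives, for each $p\in P$, a pair $(u,v)$ separated by $p$ and by no other member of $P$. Choose one minimizing $|u|-|v|$. Different members of $P$ receive different pairs. We claim that, for $u',v'\in\mathcal C$,
$$u'\subsetneq u\ \Rightarrow\ u'\subseteq v,\qquad\qquad v'\supsetneq v\ \Rightarrow\ u\subseteq v'. \tag{4}$$
Suppose that $u'\subsetneq u$ and $u'\not\subseteq v$. Then some member of $P$ separates $(u',v)$. By monotonicity, every such member separates $(u,v)$ and so equals $p$. This contradicts the choice of $(u,v)$. The second implication is symmetric.

Let $\Delta=\sqrt{k\ln k}$, and let $\mathcal C_0$ consist of the members of $\mathcal C$ whose size is within $\Delta$ of $k/2$. Each chosen pair falls under one of three cases.

1. One of $u,v$ lies outside $\mathcal C_0$. By Hoeffding's inequality, there are at most $4\cdot4^k/k^2$ such pairs.
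2. The set $u$ is minimal in $\mathcal C_0$, and $v$ is maximal in $\mathcal C_0$. By Sperner's theorem, there are at most $W_k^2$ such pairs.
3. Both lie in $\mathcal C_0$, and $\mathcal C_0$ contains some $u'\subsetneq u$ or some $v'\supsetneq v$. By (4), $u\setminus v$ is contained in $u\setminus u'$ or in $v'\setminus v$, so $|u\setminus v|\le2\Delta$. There are at most $\sum_{i\le2\Delta}\binom ki3^{k-i}\le3^k2^{o(k)}$ such pairs.

Since $W_k^2=\Theta(4^k/k)$, we conclude that $|P|\le(1+O(1/k))W_k^2$. ∎
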